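\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\aB}{\alpha_{\mathrm{B}}}
\newcommand{\ind}{\mathbb{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\begin{document}
\title{Optimal Bernoulli factory MCMC and the square-root portkey}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iteration of an exact Markov chain Monte Carlo (MCMC) algorithm for an intractable posterior takes a random time, often with infinite mean. The portkey method controls this time by abandoning the iteration at a constant rate. We show that every constant rate can be polynomially suboptimal, and replace it by a rule with no parameters: abandon the iteration after its $k$th unit of work with probability $1/(2k)$. The rule preserves the target of any reversible kernel whose running time $N$ is symmetric in the two ends of a move. After $n$ units of work its error is at most of order $\E\min\{1,(N/n)^{1/2}\}$ divided by the conductance of the uninterrupted chain, so half a moment of $N$ suffices for the Monte Carlo rate. For Bernoulli factory MCMC we prove a lower bound of the same order, around every target and at every budget, for all algorithms, exact or not. Given positive conductance and a regularity condition on the proposal, a bound $c$ on the target $\pi$ allows the Monte Carlo rate if and only if $\sqrt{\pi c}$ is integrable. With one auxiliary variable, the method needs no bound.
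\end{abstract}

\section{Introduction}
\label{sec:intro}

The error of Markov chain Monte Carlo (MCMC) is usually measured against the number of iterations. This is adequate when all iterations cost the same, which is rarely so for intractable posteriors. Suppose that the target density is $\pi(x)\propto c(x)p(x)$, where $c$ is a known bound and $p(x)$ is an unknown probability, available only through flips of a coin. \citet{glr} showed that such coins suffice to accept a proposal $y\sim q(x,\cdot)$ with the probability of \citet{barker},
\[
\aB(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)+\pi(y)q(y,x)}\,.
\]
Their \textit{two-coin} Bernoulli factory loops until some coin lands heads, and this can take very long. \citet{vglr} observed that the chain stays exact if each loop is preceded by a rejection with probability $1-\beta$. The resulting \textit{portkey} algorithm has a stable running time, but is slow to leave states where $p$ is small.

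That work leaves open how to choose $\beta$, how tight the bound $c$ must be, and whether some entirely different use of the coins would do better. Related results cover two extremes. In approximate Bayesian computation, \citet{ll} showed that local kernels with a fixed number of flips, including the pseudo-marginal algorithm \citep{ar}, typically have no spectral gap. They also showed that a kernel which waits for a head can keep its gap, at finite mean cost if $\int c<\infty$. More recently, \citet{sg} reduced the cost of the two-coin algorithm for likelihoods that factorise over the data. We assume no such structure, and ask for the smallest error that $n$ flips can achieve.

Our answer starts from a general result on interrupting a Markov chain. Consider a reversible kernel whose running time $N$ has the same law for a move and for its reversal. The \textit{square-root portkey} abandons an unfinished iteration after its $k$th unit of work with probability $1/(2k)$. We prove that after $n$ units of work, the ordinary average of a bounded function along this chain has error at most of order
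\[
\Phi^{-1}\,\E\min\big\{1,\sqrt{N/n}\big\}\,,
\]
where $\Phi$ is the conductance of the \textit{uninterrupted} chain (Theorem~\ref{thm:main}). An infinite mean running time is a familiar obstacle in exact simulation; see, for example, \citet{bz}. For these kernels it does not affect the rate of convergence, provided that $\E\sqrt N<\infty$.

For the two-coin algorithm, under a regularity condition on the proposal, the bound becomes a multiple of
\begin{equation}
\label{eq:rn}
r_n=\int\min\Big\{1,\frac{1}{\sqrt{np(x)}}\Big\}\,\pi(x)\,dx\,.
\end{equation}
We show that no procedure can estimate a posterior probability with an error of smaller order (Theorem~\ref{thm:lower}). This holds for every $n$, even if the procedure is biased, has unlimited memory, flips wherever it likes, and is told $p$ to within a factor of two. By contrast, a constant $\beta$ can lose a power of $n$ even when it is tuned to the target and to the budget (Theorem~\ref{thm:constant}). Section~\ref{sec:nobounds} extends the method to non-negative unbiased estimators with no known bound, and Section~\ref{sec:examples} gives examples.

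Square-root allocations of effort are well known in importance sampling \citep{fp,awf,llorente} and in the randomised truncation of independent simulations \citep{rg,prangle}. There the allocation is computed from quantities that must be known or estimated, and is corrected by weights. Here it arises within an exact Markov chain that estimates nothing and uses no weights. The probabilities $1/(2k)$ are those that turn a $p$-coin into a $\sqrt p$-coin \citep{wastlund,mendo}. The idea of one timeout schedule for all running times goes back to \citet{lsz}, who studied the restarting of Las Vegas algorithms.

\section{The two-coin algorithm and interruptible kernels}
\label{sec:setup}

We recall the two factories of \citet{glr} and \citet{vglr}. In the \textit{direct} case, $\pi(x)\propto c(x)p(x)$ and we set $c_x=c(x)q(x,y)$ and $c_y=c(y)q(y,x)$. A loop selects $x$ or $y$ with probabilities proportional to $c_x$ and $c_y$, and flips the coin at the selected point. Heads at $y$ accepts, heads at $x$ rejects, and tails starts another loop. In the \textit{flipped} case, $\pi(x)\propto1/\{c(x)p(x)\}$, $c_x=c(x)/q(x,y)$, $c_y=c(y)/q(y,x)$, and the two kinds of heads exchange roles. In both cases a loop is decisive with probability
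\[
s(x,y)=\frac{c_xp(x)+c_yp(y)}{c_x+c_y}=s(y,x)\,,
\]
and a decisive loop accepts with probability $\aB(x,y)$. We count each loop as one unit of work. A proposal that is dismissed without a flip is also charged one unit. For component-wise proposals, $dx\,dy$ is to be read as a symmetric measure on pairs.

Suppose that $p>0$ and that every proposal reaches the factory. The stationary mean number of loops is the integral of $\pi(x)q(x,y)/s(x,y)$. Averaging the integrand with its transpose gives
\begin{equation}
\label{eq:meanloops}
\E N=\frac{\int c}{\int cp}\quad\text{(direct)},\qquad
\E N=\iint\frac{\pi(x)q(x,y)}{p(y)}\,dx\,dy\quad\text{(flipped)}.
\end{equation}
Thus one iteration of the direct algorithm costs as much, on average, as one independent draw by rejection sampling from the envelope $c$.

Only one feature of these algorithms is needed in order to interrupt them. Consider any program that, started at a point $X$ of a standard Borel space, returns a point $Y$ after $N\in\{1,2,\dots\}$ units of work. Throughout, $(X,Y,N)$ denotes this triple when $X\sim\pi$. Borrowing a term of \citet{fill}, we call the kernel \textit{interruptible} if
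\begin{equation}
\label{eq:sym}
(X,Y,N)\ \text{ and }\ (Y,X,N)\ \text{ have the same law.}
\end{equation}
This puts no restriction on the time taken by a rejection. The following kernels are interruptible, as are their mixtures.
\begin{enumerate}
\item Both two-coin algorithms. For $x\neq y$ the triple has density $\pi(x)q(x,y)\aB(x,y)\,s(1-s)^{k-1}$, which is symmetric in $x$ and $y$.
\item Any Metropolis--Hastings algorithm in which evaluating the density at $z$ takes time $\tau(z)$, if a proposal from $x$ to $y$ is charged $\max\{\tau(x),\tau(y)\}$. This includes pseudo-marginal algorithms, viewed on their extended state space.
\item A Gibbs update drawn by rejection sampling, with $N$ the number of trials. Given the other components, the old value, the new value and $N$ are independent.
\end{enumerate}
The conductance of the uninterrupted chain is
\[
\Phi=\inf\big\{\Pr(X\in A,\,Y\notin A)/\pi(A):\ 0<\pi(A)\le1/2\big\}\,.
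\]
It does not involve the running time, and it is positive exactly when the chain has a right spectral gap \citep{ls}.

\section{The square-root portkey}
\label{sec:sqrt}

A \textit{patience} is a random variable $T\ge1$, drawn independently at each iteration. The chain moves to the output of the program if $N\le T$ and stays where it is otherwise, at a cost of $L=\min\{N,T\}$. Write $b_k=\Pr(T\ge k)$, and $P_b$ for the resulting kernel. Apart from iterations in which no coin is flipped, the algorithm of \citet{vglr} has $b_k=\beta^{k-1}$. Their observation on exactness extends as follows.

\begin{theorem}
\label{thm:rev}
For an interruptible kernel and any patience, $P_b$ is $\pi$-reversible.
\end{theorem}
\begin{proof}
The measure $\pi(dx)P_b(x,dy)$ is the sum of $\sum_kb_k\Pr(X\in dx,Y\in dy,N=k)$ and a measure on the diagonal. Both are symmetric.
\end{proof}

\begin{algorithm}[h]
\caption{Square-root portkey update from $x$}\label{alg:sqrt}
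\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Perform the $k$th unit of work of the program started at $x$
\If{the program has returned $y$}
\State output $y$
\EndIf
\State Draw $S\sim\text{Bern}\{1/(2k)\}$
\If{$S=1$}
\State output $x$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sqrt} has $b_1=1$ and $b_{k+1}=b_k\{1-1/(2k)\}$. Taking ratios of successive terms shows that $kb_k^2$ decreases and that $(k-1)b_k^2$ increases; the latter equals $1/4$ at $k=2$. Hence
\begin{equation}
\label{eq:bk}
\frac1{2\sqrt k}\le b_k\le\frac1{\sqrt k}\,,\qquad \E\min\{k,T\}=\sum_{i\le k}b_i\le2\sqrt k\,.
\end{equation}
A move that needs $k$ units of work therefore costs about $\sqrt k$ per attempt, and is slowed down by a factor of about $\sqrt k$.

Let $X_0,X_1,\dots$ be the chain, and let $L_i$ be the cost of producing $X_i$. For a budget of $n$ units, set
\[
M_n=\min\{m:L_1+\dots+L_m\ge n\}\,,\qquad \hat g_n=\frac1{M_n}\sum_{i=0}^{M_n-1}g(X_i)\,.
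\]
Then $\hat g_n$ is the average of the states at which an iteration was begun, and it is always available after $n$ units of work. Write $\pi(g)=\int g\,d\pi$, $\bar g=g-\pi(g)$ and
\[
\rho_n=\E\min\big\{1,\sqrt{N/n}\big\}\,.
\]

The first step is to express $\bar g$ as the divergence of a bounded flow along the moves of the uninterrupted chain. This is a form of max-flow min-cut duality.

\begin{lemma}
\label{lem:flow}
If $\Phi>0$ and $0\le g\le1$, there is a function $j$ with $j(x,y)=-j(y,x)$ and $|j|\le1/\Phi$ such that $\E\{j(X,Y)\mid X\}=\bar g(X)$.
\end{lemma}
\begin{proof}
Let $h\in L^1(\pi)$ have median $m$. Since $(X,Y)$ is exchangeable,
\begin{align*}
\E|h(X)-h(Y)|&=2\int\Pr\{h(X)>t\ge h(Y)\}\,dt\\
&\ge2\Phi\int\min\{\pi(h>t),\pi(h\le t)\}\,dt=2\Phi\,\pi(|h-m|)\ge2\Phi\,|\pi(\bar gh)|\,.
\end{align*}
So the map that sends $h(x)-h(y)$ to $\pi(\bar gh)$ is a well-defined linear functional, of norm at most $1/(2\Phi)$, on a subspace of the integrable functions of $(X,Y)$. By the Hahn--Banach theorem there is a function $f$ with $|f|\le1/(2\Phi)$ such that, for all $h$,
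\[
\pi(\bar gh)=\E[f(X,Y)\{h(X)-h(Y)\}]=\E[\{f(X,Y)-f(Y,X)\}h(X)]\,.
\]
Take $j(x,y)=f(x,y)-f(y,x)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Apply Algorithm~\ref{alg:sqrt} to an interruptible kernel with $\Phi>0$, starting from a law bounded by $w\pi$. For every $0\le g\le1$, $n\ge1$ and $t>0$,
\[
\Pr\Big\{|\hat g_n-\pi(g)|>\frac{t\rho_n}{\Phi}\Big\}\le\frac{38\,w}{t}\,.
\]
\end{theorem}
\begin{proof}
The initial law multiplies probabilities by at most $w$, so assume that $X_0\sim\pi$. Write $\rho=\rho_n$, note that $\sqrt n\rho\ge1$, and set $m_0=\lceil8\sqrt n/(t\rho)\rceil$.

First we bound the number of iterations from below. By \eqref{eq:bk}, $\E\min\{L_i,n\}\le2\sqrt n\rho$. If $M_n<m_0$ then $\sum_{i<m_0}\min\{L_i,n\}\ge n$, so Markov's inequality gives
\begin{equation}
\label{eq:count}
\Pr(M_n<m_0)\le2(m_0-1)\rho/\sqrt n\le16/t\,.
\end{equation}

Next we split the flow of Lemma~\ref{lem:flow} according to the running time. Write $\bar g=g_1+g_2$, where
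\[
g_1(X)=\E\{j(X,Y)\ind(N>n)\mid X\}\,,\qquad g_2(X)=\E\{j(X,Y)\ind(N\le n)\mid X\}\,.
\]
Since $\pi(|g_1|)\le\Pr(N>n)/\Phi\le\rho/\Phi$, the maximal ergodic inequality gives
\begin{equation}
\label{eq:slow}
\Pr\Big\{\sup_{m\ge1}\frac1m\sum_{i<m}|g_1(X_i)|>\frac{t\rho}{4\Phi}\Big\}\le\frac4t\,.
\end{equation}

For $g_2$ we use forward and backward martingales, in the manner of \citet{lz}. Let $H_i=j(X_{i-1},X_i)/b_k$ if the program returns in the $i$th iteration after $k\le n$ units of work, and let $H_i=0$ otherwise. A run of length $k$ escapes interruption with probability $b_k$, so
\[
\E(H_i\mid X_{i-1})=g_2(X_{i-1})\,,\qquad
\E H_i^2=\E\frac{j(X,Y)^2\,\ind(N\le n)}{b_N}\le\frac{2\sqrt n\rho}{\Phi^2}=:\sigma^2\,.
\]
By \eqref{eq:sym} and the antisymmetry of $j$, the triples $(X_{i-1},X_i,H_i)$ and $(X_i,X_{i-1},-H_i)$ have the same law. Hence $\E(H_i\mid X_i)=-g_2(X_i)$. The past and the future are independent given the present state. It follows that
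\[
D_i=H_i-g_2(X_{i-1})\qquad\text{and}\qquad D_i'=H_i+g_2(X_i)
\]
are martingale differences in forward and in reversed time, respectively, with variances at most $\sigma^2$. Moreover,
\begin{equation}
\label{eq:fb}
2\sum_{i=0}^{m-1}g_2(X_i)=\sum_{i=1}^mD_i'-\sum_{i=1}^mD_i+g_2(X_0)-g_2(X_m)\,.
\end{equation}

Let $v_0=0$, $v_i=\max\{i,m_0\}$ for $i\ge1$, and $R_k=\sum_{i=1}^kD_i/v_i$. For $m_0\le m\le n$, summation by parts gives
\[
\frac1m\Big|\sum_{i=1}^mD_i\Big|=\frac1m\Big|\sum_{i=1}^m(v_i-v_{i-1})(R_m-R_{i-1})\Big|\le\max_{0\le k,l\le n}|R_k-R_l|\,.
\]
The right side is at most $2\max_k|R_k|$. As $\sum_{i\ge1}v_i^{-2}\le2/m_0$, Doob's inequality bounds its $L^2$ norm by $4\sigma\sqrt{2/m_0}$. The same bound holds with $D_i'$ in place of $D_i$, on using instead $2\max_k|R_n-R_k|$ and Doob's inequality in reversed time.

Let $Z$ be the maximum of $m^{-1}|\sum_{i<m}g_2(X_i)|$ over $m_0\le m\le n$, with $Z=0$ if $m_0>n$. By \eqref{eq:fb} and $|g_2|\le1/\Phi$,
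\[
(\E Z^2)^{1/2}\le4\sigma\sqrt{\frac2{m_0}}+\frac1{\Phi m_0}
\le\frac9\Phi\Big(\frac{\sqrt n\rho}{m_0}\Big)^{1/2}\le\frac{9\rho}\Phi\sqrt{\frac t8}\,.
\]
Thus $\Pr\{Z>3t\rho/(4\Phi)\}\le18/t$. Since $M_n\le n$, adding this to \eqref{eq:count} and \eqref{eq:slow} completes the proof.
\end{proof}

Theorem~\ref{thm:main} assumes no moment of $N$, and $P_b$ itself need not have a spectral gap. When $\E\sqrt N<\infty$, there is also a central limit theorem in computing time. Let $\var(g,P_b)$ be the asymptotic variance per iteration of the stationary chain.

\begin{theorem}
\label{thm:clt}
In the setting of Theorem~\ref{thm:main}, let $X_0\sim\pi$ and $\E\sqrt N<\infty$. Then $\sqrt n\{\hat g_n-\pi(g)\}$ converges in law to a centred normal variable with variance
\begin{equation}
\label{eq:clt}
\E(L)\,\var(g,P_b)\le4\,(\E\sqrt N)^2/\Phi^2\,.
\end{equation}
\end{theorem}
\begin{proof}
Repeat the derivation of \eqref{eq:fb} without truncating at $n$, so that $g_2=\bar g$. This gives $\var(g,P_b)\le\E\{j(X,Y)^2/b_N\}\le2\E\sqrt N/\Phi^2$. By \eqref{eq:bk}, $\E L\le2\E\sqrt N$. The chain is ergodic because $\Phi>0$ and every $b_k>0$, so $M_n/n\to1/\E L$ almost surely. A stationary, ergodic, reversible chain with finite asymptotic variance obeys a functional central limit theorem \citep{kv}, and a random change of time gives the result.
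\end{proof}

The same proof gives a central limit theorem for unbounded $g\in L^2(\pi)$, provided that some antisymmetric $j$ with $\E\{j(X,Y)\mid X\}=\bar g(X)$ has $\E\{j(X,Y)^2\sqrt N\}<\infty$. The next result shows that the exponent in \eqref{eq:bk} is forced.

\begin{theorem}
\label{thm:unique}
Suppose that a patience satisfies \eqref{eq:clt}, with some constant in place of $4$, for all interruptible kernels and all $0\le g\le1$. Then $\sqrt k\,b_k$ is bounded away from zero and infinity.
\end{theorem}
\begin{proof}
Fix $k$ and put $z=1/(2\sqrt k)$. Let $X$ and $Y$ be independent and uniform on $(0,1)$, with $N=k$ if $\min\{X,Y\}<z$ and $N=1$ otherwise. Then $\Phi=1/2$ and $\E\sqrt N\le2$, so $\E(L)\var(g,P_b)$ is bounded in $k$. Also $\E L\ge\max\{1,zkb_k\}$.

If $g$ is the indicator of $(0,z)$, then $\bar g$ is an eigenfunction of $P_b$ with eigenvalue $1-b_k$, and $\var(g,P_b)\ge z/(2b_k)$. This bounds $\sqrt kb_k$ from below. Now let $g$ equal $1/2$ on $(0,z)$, and $0$ and $1$ on the two halves of $(z,1)$. Then $\bar g$ is an eigenfunction with eigenvalue $z(1-b_k)\ge0$, so $\var(g,P_b)\ge1/8$. This bounds $zkb_k=\sqrt kb_k/2$ from above.
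\end{proof}

\section{Optimality for Bernoulli factories}
\label{sec:optimal}

We return to the direct and flipped two-coin algorithms, so that $\Phi$ is the conductance of Barker's chain. To compare the loop probability $s(x,y)$ with $p(x)$, we use a variant of Condition~2 of \citet{ll}.

\begin{condition}
\label{cond}
There is a $\kappa\ge1$ such that, for every pair $(x,y)$ passed to the factory, at least one of the following ratios lies in $[1/\kappa,\kappa]$:
\[
\frac{c_y}{c_x}\,,\qquad\frac{p(y)}{p(x)}\,,\qquad\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\,.
\]
\end{condition}

The condition can always be enforced with $\kappa=1$ by \textit{screening}, as in the kernel studied by \citet{ll}. A proposal is kept with probability $\min\{1,c_y/c_x\}$, or $\min\{1,c_x/c_y\}$ in the flipped case. The screened proposal has $c_x=c_y$, and $\Phi$ then refers to Barker's chain with that proposal.

\begin{theorem}
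\label{thm:upper}
Applied to either two-coin algorithm, Algorithm~\ref{alg:sqrt} accepts $y$ with probability $\aB(x,y)\sqrt{s(x,y)}$ and uses $1/\sqrt{s(x,y)}$ loops on average. Under Condition~\ref{cond}, $\rho_n\le3\kappa r_n$, with $r_n$ as in \eqref{eq:rn}. As a consequence, in the setting of Theorem~\ref{thm:main},
\[
\Pr\Big\{|\hat g_n-\pi(g)|>\frac{3t\kappa r_n}{\Phi}\Big\}\le\frac{38\,w}t\,.
\]
\end{theorem}
\begin{proof}
The $k$th loop is run with probability $b_k(1-s)^{k-1}$, and these probabilities sum to $s^{-1/2}$ by the binomial series. Each loop accepts with probability $s\,\aB$, which gives the first claim.

Write $\psi(u)=\min\{1,(nu)^{-1/2}\}$. By Jensen's inequality, a pair $(x,y)$ passed to the factory contributes at most $\psi\{s(x,y)\}$ to $\rho_n$. A proposal dismissed without a flip contributes $n^{-1/2}\le\psi\{p(x)\}$. If the first or second ratio in Condition~\ref{cond} lies in $[1/\kappa,\kappa]$, then $s\ge p(x)/(2\kappa)$, and so $\psi(s)\le\sqrt{2\kappa}\,\psi\{p(x)\}$. Otherwise $\pi(x)q(x,y)\le\kappa\,\pi(y)q(y,x)$, and we use $\psi(s)\le\psi\{p(x)\}+\psi\{p(y)\}$, which holds because $s\ge\min\{p(x),p(y)\}$. Integration gives $\rho_n\le(\sqrt{2\kappa}+\kappa)r_n$.
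\end{proof}

For the lower bound, fix $c$ and $p$ and consider the neighbourhood
\[
\mathcal N=\{p':\ p/2\le p'\le p\}\,.
\]
Let $\pi'$ be the target that corresponds to $p'$. An \textit{$n$-flip procedure} flips $p'$-coins at no more than $n$ points, chosen adaptively and possibly at random, and returns an estimate. It may depend in any way on $c$, $p$, $g$ and $n$, and all its other computation is free.

\begin{theorem}
\label{thm:lower}
Let $g$ be bounded and not $\pi$-almost surely constant. In both the direct and the flipped case, for every $n$-flip procedure $\tilde g$ there is a $p'\in\mathcal N$ under which
\[
\Pr\Big\{|\tilde g-\pi'(g)|>\frac19\int|\bar g(x)|\,\psi\{p(x)\}\,\pi(x)\,dx\Big\}\ge0.3\,.
\]
If $g$ is the indicator of a set $A$, the integral is at least $\min\{\pi(A),\pi(A^c)\}\,r_n$.
\end{theorem}
\begin{proof}
We use Le Cam's two-point argument \citep[Chapter~2]{tsybakov}. Suppose that the laws of the record of the procedure under two alternatives are within $0.4$ in total variation, and that their estimands differ by more than $2\delta$. Then under one of them the error exceeds $\delta$ with probability at least $0.3$.

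For a function $\epsilon$ with $|\epsilon|\le2/5$, set $p^\pm=p\,(3\pm\epsilon)/4$ in the direct case and $p^\pm=2p/(3\pm\epsilon)$ in the flipped case. In both cases $0.58\,p\le p^\pm\le0.85\,p$, so that $p^\pm\in\mathcal N$ and $p^-(1-p^-)\ge p/8$. Also $|p^+-p^-|\le p|\epsilon|/2$. The Kullback--Leibler divergence of one flip at $x$ is therefore at most
\begin{equation}
\label{eq:kl}
\frac{\{p^+(x)-p^-(x)\}^2}{p^-(x)\{1-p^-(x)\}}\le2p(x)\epsilon(x)^2\,,
\end{equation}
and it is zero if $p(x)=0$. The two targets are $\pi^\pm\propto(3\pm\epsilon)\pi$, so
\begin{equation}
\label{eq:sep}
\pi^\pm(g)-\pi(g)=\pm\frac{\pi(\epsilon\bar g)}{3\pm\pi(\epsilon)}\,.
\end{equation}

Take $\epsilon=\frac25\,\psi(p)\operatorname{sign}(\bar g)$. Then \eqref{eq:kl} is at most $8/(25n)$, wherever the coin is flipped. By the chain rule the divergence of the whole record is at most $8/25$, and Pinsker's inequality bounds the total variation distance by $0.4$. By \eqref{eq:sep}, the two estimands lie on opposite sides of $\pi(g)$, each at distance at least $\frac2{17}\pi\{|\bar g|\psi(p)\}$.
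\end{proof}

The upper bound holds uniformly over the same neighbourhood. Indeed, for $p'\in\mathcal N$ we have $\pi/2\le\pi'\le2\pi$. So in passing from $p$ to $p'$, the conductance falls by a factor of at most $4$, $\kappa$ at most doubles, $r_n$ grows by a factor of at most $2\sqrt2$, and a start from $\pi$ has $w=2$. For any event of probability between $1/4$ and $3/4$, the square-root portkey is thus optimal at every budget, up to an absolute constant times $\kappa/\Phi$. Since $\sqrt n\,r_n$ increases to $\int\pi/\sqrt p$, we also learn exactly how tight a bound must be.

\begin{corollary}
\label{cor:threshold}
Suppose that $\Phi>0$, that Condition~\ref{cond} holds, and that $0<\pi(A)<1$. Some sequence of $n$-flip procedures estimates $\pi'(A)$ with error $O_P(n^{-1/2})$, uniformly over $\mathcal N$, if and only if $\int\pi/\sqrt p<\infty$. When this holds, the square-root portkey does so. In the direct case the condition is $\int\sqrt{\pi c}<\infty$.
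\end{corollary}

Theorem~\ref{thm:main} also covers coins that depend on the pair $(x,y)$, and in that model no procedure can avoid the factor $1/\Phi$ in general. Take the nearest-neighbour proposal on $\{1,\dots,2l\}$, with coins such that $\pi(y)/\pi(x)=p_{yx}/p_{xy}$. If all coins have probability $p\le1/2$, then $\Phi=1/(4l)$. For $n\ge l^2/p$, multiply every $p_{x+1,x}$ by $1-\epsilon$, where $\epsilon=\frac25(np)^{-1/2}$. The divergence per flip is again at most $8/(25n)$, while the mass of $\{1,\dots,l\}$ rises from $1/2$ to $1/\{1+(1-\epsilon)^l\}\ge1/2+l\epsilon/8$. An error of order $(np)^{-1/2}/\Phi$ follows.

We now show that a constant $\beta$ does not achieve the optimal rate, even with an ideal proposal. For $0<a<1$, consider the direct case on $(0,1)$ with
\begin{equation}
\label{eq:model}
p(x)=x^{1/a},\qquad c(x)=x^{-1/a},\qquad q(x,y)=1,\qquad g=\ind_{(0,1/2)}\,.
\end{equation}
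Here $\pi$ is uniform, $\Phi=1/4$ and $\kappa=1$. The optimal error $r_n$ is of order $n^{-\min\{a,1/2\}}$, with an extra factor $\log n$ at $a=1/2$.

\begin{theorem}
\label{thm:constant}
In model \eqref{eq:model}, run the portkey algorithm with any $0<\beta\le1$ for $n$ flips, from a uniform start, and let $K=\min\{n,1/(1-\beta)\}$. For every estimator computed from the run there is a $p'\in\mathcal N$ under which, with probability at least $0.3$, the error exceeds
\[
C_0\max\big\{(K^{1-a}/n)^{1/2},\ (nK^a)^{-a/(1+a)}\big\}\ \ge\ C_0\,n^{-a/(1+a^2)}\,,
\]
where $C_0>0$ is an absolute constant.
\end{theorem}
\begin{proof}
We count only iterations with at least one flip, since the others carry no information. Under any $p'\le p$ we have $s(x,y)\le2y^{1/a}$. If $y\le(4K)^{-a}$, each loop is therefore the last with probability at most $3/(2K)$, and the iteration lasts at least $K/3$ loops with probability at least $1/2$. Whatever the past, an iteration is thus this long with probability at least $K^{-a}/8$. The budget is used up by $\lceil3n/K\rceil\le4n/K$ such iterations, so the expected number of iterations is at most $32nK^{a-1}$. With probability at least $0.9$, there are no more than $m=\lceil320nK^{a-1}\rceil$.

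For the first term, use $p^\pm$ from the proof of Theorem~\ref{thm:lower}, with $\epsilon=\operatorname{sign}(\bar g)/(5\sqrt m)$. By \eqref{eq:kl}, the divergence of a flip is at most $4/(25m)$ times its probability of heads under $p^+$. An iteration contains at most one head, so the divergence of the first $m$ iterations is at most $4/25$. The two runs are thus within $\sqrt{2/25}+0.1<0.4$ in total variation, while $\pi^\pm(g)=1/2\pm1/(30\sqrt m)$.

For the second term, let $z=(10mK)^{-a/(1+a)}/10$. Compare $p$ with the function $p'$ obtained by halving $p$ on $(0,z)$, for which $\pi'(g)\le1/2-z/4$. The two runs can be coupled so that they agree until a $p$-coin in $(0,z)$ lands heads. If $X_0\ge z$, the chain cannot enter $(0,z)$ before then. Until then, an iteration proposes a point of $(0,z)$ with probability $z$, and makes at most $K$ flips there on average, each a head with probability at most $z^{1/a}$. The total variation distance is therefore at most $z+0.1+mKz^{1+1/a}\le0.3$. As $mK\le321nK^a$, the two-point argument gives the second term.

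Finally, the geometric mean of the two terms with weights $2a^2/(1+a^2)$ and $(1-a^2)/(1+a^2)$ equals $n^{-a/(1+a^2)}$.
\end{proof}

A pseudo-marginal algorithm with the same proposal, and a fixed number of flips per proposal, makes each flip at a uniformly distributed point. It sees at most $nz^{1+1/a}$ heads in $(0,z)$ on average, so the same coupling limits it to the rate $n^{-a/(1+a)}$. Table~\ref{tab:rates} collects these exponents. For $a<1/2$, the square-root portkey doubles the exponent available to the two-coin algorithm.

\begin{table}[h]
\centering
\caption{Exponent $e$ in the error $n^{-e}$, in the worst case over $\mathcal N$, for model \eqref{eq:model}. A logarithm is ignored at $a=1/2$.}
\label{tab:rates}
\begin{tabular}{|l|ll|}
\hline
Method & General $a$ & $a=1/2$\\ \hline
Two-coin & at most $a/2$ & $1/4$\\
Pseudo-marginal, or portkey with fixed $\beta<1$ & at most $a/(1+a)$ & $1/3$\\
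Portkey with the best $\beta$ for each $n$ & at most $a/(1+a^2)$ & $2/5$\\
Any procedure & at most $\min\{a,1/2\}$ & $1/2$\\
Square-root portkey & equal to $\min\{a,1/2\}$ & $1/2$\\ \hline
\end{tabular}
\end{table}

\section{Square-root portkey without bounds}
\label{sec:nobounds}

\citet{vglr} identify the need for a bound $c$ as the main obstacle to wider use of their method. Suppose now that we can only draw estimates $W_x\ge0$ with $\E W_x\propto\pi(x)$. We add a slice variable \citep{neal,mg}, and do not keep the estimate in the state. The function
\[
p(x,u)=\Pr(W_x>u)\,,\qquad u>0\,,
\]
integrates over $u$ to $\E W_x$, and one draw of $W_x$ gives a $p(x,u)$-coin. On the space of pairs $(x,u)$ we are therefore in the direct case, with $c\equiv1$.

With equal probabilities, propose either $(y,u)$, with $y$ from a symmetric proposal, or $(x,ue^\xi)$, with $\xi$ normal of mean $1/2$ and variance $1$. Both proposals are reversible for $dx\,du$, so the factory selects its two points with equal probabilities and $\kappa=1$. The algorithm does not use the constant of proportionality, which we take to be one in the analysis. Then \eqref{eq:rn} becomes
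\[
r_n=\iint\min\big\{p(x,u),\sqrt{p(x,u)/n}\big\}\,du\,dx\,.
\]
A competing procedure now sees the values $W_x$, and not only the coins. A \textit{thinning} of the estimates replaces $W_x$ by zero with a probability of at most $1/2$, which may depend on $x$ and on $W_x$. It changes $p$ into a member of $\mathcal N$.

\begin{theorem}
\label{thm:nobounds}
The bound of Theorem~\ref{thm:upper} holds for this algorithm with $\kappa=1$, where $\Phi$ is the conductance of Barker's chain on the pairs $(x,u)$. Conversely, let $0<\pi(A)<1$. For every procedure that uses $n$ estimates there is a thinning under which, with probability at least $0.3$, its error for the probability of $A$ exceeds
\[
\frac{\min\{\pi(A),\pi(A^c)\}}{9\sqrt{1+\log n}}\;r_n\,.
\]
\end{theorem}
\begin{proof}
Only the converse needs proof. Represent $W_x$ as a non-increasing function of a uniform variable $V$. With $g=\ind_A$, keep $W_x$ with probability $(3\pm\epsilon)/4$, where
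\[
\epsilon=\frac{2\,\psi(V)\operatorname{sign}\{\bar g(x)\}}{5\sqrt{1+\log n}}\,.
\]
We may reveal both $V$ and the decision to keep. By \eqref{eq:kl} with $p=1$, the divergence of one draw is at most $2\E\epsilon^2=8/(25n)$, because $\int_0^1\psi^2=(1+\log n)/n$. Equation \eqref{eq:sep} holds with $\epsilon(x)$ replaced by $\E(W_x\epsilon)/\pi(x)$. Since $\psi$ is non-increasing,
\[
\E\{W_x\psi(V)\}=\int_0^\infty\!\!\int_0^{p(x,u)}\psi(v)\,dv\,du\ge\int_0^\infty p(x,u)\,\psi\{p(x,u)\}\,du\,.
\]
The right side integrates over $x$ to $r_n$, and the proof ends as for Theorem~\ref{thm:lower}.
\end{proof}

By Markov's inequality, $r_n=O(n^{-1/2})$ as soon as $\int(\E W_x^r)^{1/r}dx<\infty$ for some $r>2$. The conductance now depends on the noise as well as on $\pi$. It can be bounded by a standard decomposition, in the spirit of \citet{mr}.

\begin{lemma}
\label{lem:decomp}
Let $P_1$ and $P_2$ be reversible for $\bar\pi(dx,du)=\pi(dx)\nu_x(du)$. Suppose that $P_1$ changes only $u$, with conductance at least $\Phi_1\le1$ for every $x$. Suppose that $P_2$ has conductance at least $\Phi_2\le1$ over sets that depend only on $x$. Then $(P_1+P_2)/2$ has conductance at least $\Phi_1\Phi_2/4$.
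\end{lemma}
\begin{proof}
Let $\bar\pi(S)\le1/2$, and let $F_i(S)$ be the stationary probability of a step from $S$ to $S^c$ under $P_i$. Let $S_0$ be the union of the fibres on which $S$ has $\nu_x$-probability above $1/2$, and put $\delta=\bar\pi(S\triangle S_0)$. Then $F_1(S)\ge\Phi_1\delta$ and
\[
F_2(S)\ge F_2(S_0)-\delta\ge\Phi_2\{\bar\pi(S)-\delta\}-\delta\ge\Phi_2\bar\pi(S)-2\delta\,.
\]
Hence $F_1(S)+F_2(S)\ge F_1(S)+\Phi_1F_2(S)/2\ge\Phi_1\Phi_2\bar\pi(S)/2$.
\end{proof}

In the present setting $\nu_x$ has density $p(x,u)/\pi(x)$. Suppose that $\int\min\{\nu_x,\nu_y\}\,du\ge\omega$ for all proposed pairs. Since $AB/(A+B)$ is increasing and homogeneous in $(A,B)$, we may take $\Phi_2$ to be $\omega$ times the conductance of Barker's chain for $\pi$.

\section{Examples}
\label{sec:examples}

\subsection{Gamma mixture of Weibulls}

In the first example of \citet{vglr}, $\theta$ is Weibull with known shape and a gamma-distributed scale, and $c(\theta)\propto1/\theta$. At least half of their random walk proposals are positive, from any state, so the calculation behind \eqref{eq:meanloops} gives $\E N\ge\frac12\int c/\int cp=\infty$. The stationary mean number of loops of the two-coin algorithm is infinite, which accounts for the heavy tails that they report.

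Now use a Gaussian random walk on $\log\theta$. It is reversible for $d\theta/\theta$, so $\kappa=1$. The density $f$ of $\log\theta$ is a convolution of two log-concave densities, and is therefore log-concave. For such a target on the line, the Gaussian random walk Metropolis chain is geometrically ergodic \citep{mt}, and so has a spectral gap \citep{rr}. Barker's probability is at least half of the Metropolis probability, so $\Phi>0$. Finally, $\int\sqrt{\pi c}\,d\theta$ is a multiple of $\int\sqrt f$, which is finite because $f$ decays at least exponentially. By Theorem~\ref{thm:upper}, $\E\sqrt N=\lim\sqrt n\rho_n<\infty$. The square-root portkey thus has a finite mean cost and, by Theorem~\ref{thm:clt}, a central limit theorem in the number of flips.

\subsection{Hyperparameters of constrained priors}

When a prior is truncated to a constraint set, its hyperparameter $\eta$ can be updated by the flipped algorithm. Here $p(\eta)$ is the probability that a draw from a tractable version of the prior satisfies the constraint. By \eqref{eq:meanloops}, the two-coin algorithm pays the mean of $1/p$ over \textit{proposed} values, however unlikely they are to be accepted. This agrees with the finding of \citet{vglr} that large steps could stall their sampler for correlation matrices.

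After screening, $s(\eta,\eta')\ge p(\eta)/2$. By Theorem~\ref{thm:upper}, the square-root portkey then uses at most $\sqrt2\,\pi(p^{-1/2})$ loops on average, whatever the proposal. A random scan that combines this update with tractable reversible updates of the other components, each charged one unit, is interruptible. Theorem~\ref{thm:main} therefore applies to the whole sampler.

\subsection{Likelihoods known through converging bounds}

Let $\pi(dx)\propto e^{\ell(x)}\mu(dx)$, and let the proposal $q$ be $\mu$-reversible. Suppose that $k$ units of work yield an interval of length $\delta_k(x)$ that contains $\ell(x)$; any randomness used to build the intervals is regarded as part of $x$. Assume that
\[
\E\min\{1,\delta_k(x)\}\le Ck^{-1/\gamma}\qquad\text{for }x\sim\pi\text{ and for }x\sim\pi q\,.
\]
Numerical solvers with certified errors provide such intervals. So does the $\varepsilon$-strong simulation of Brownian paths, where the rate obtained by \citet{bpr} corresponds to $\gamma=2$.

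We take as target the measure $\mu(dx)\,du$ restricted to $\{0<u<e^{\ell(x)}\}$. With equal probabilities we propose $(y,u)$, with $y\sim q(x,\cdot)$, or $(x,ue^\xi)$, as in Section~\ref{sec:nobounds}. A proposal $(x',u')$ is accepted if $\log u'<\ell(x')$. Let $\tau(x,u)$ be the first time at which the interval for $\ell(x)$ excludes $\log u$. With $N=\max\{\tau(x,u),\tau(x',u')\}$, the kernel is interruptible.

Given $x$ and $x'$, both $\log u$ and $\log u'$ have densities bounded by one. Hence $\Pr(N>k)\le4Ck^{-1/\gamma}$, which allows $\E N=\infty$ for all $\gamma\ge1$. On the other hand, $\sqrt n\rho_n\le1+\sum_{k=1}^{n-1}\Pr(N>k)/\sqrt k$, so
\[
\rho_n=
\begin{cases}
O(n^{-1/2}), & \gamma<2,\\
O(n^{-1/2}\log n), & \gamma=2,\\
O(n^{-1/\gamma}), & \gamma>2.
\end{cases}
\]
In Lemma~\ref{lem:decomp}, $\Phi_2$ is the conductance $\Phi_{\mathrm{MH}}$ of the Metropolis--Hastings chain for $\pi$. The update of $u$ replaces $z=\ell(x)-\log u$ by $z-\xi$ if this is positive. That kernel does not depend on $x$, bounded sets are small for it, and $e^{z/2}$ is a drift function because $\E e^{-\xi/2}=e^{-1/8}<1$. It is thus geometrically ergodic, and $\Phi_1$ is a positive absolute constant.

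By Theorem~\ref{thm:main}, the error is $O_P(\rho_n/\Phi_{\mathrm{MH}})$. These are the rates of multilevel Monte Carlo for approximations of the same accuracy and cost \citep{giles}. Here they are attained by a single chain that has the exact posterior as its stationary marginal, and that uses neither $C$ nor $\gamma$.

\section{Discussion}
\label{sec:discussion}

In existing portkey code, the change proposed here amounts to replacing the constant $1-\beta$ by $1/(2k)$ after the $k$th loop. It removes the tuning parameter, and it attains the best order of error that the coins allow. In this model, exactness and the absence of memory therefore cost nothing in the rate of convergence. The price is a heavier tail for the length of a single iteration, although the total budget in Theorem~\ref{thm:main} is deterministic.

The results have limits. The finite-budget bounds concern bounded functions and warm starts, the upper and lower bounds differ by a factor of order $\kappa/\Phi$, and the constants have not been optimised or examined numerically. Optimality is proved for coins, and not for every interruptible kernel. If the running time is independent of the move, for instance, a fixed cap already gives the Monte Carlo rate. For unbounded estimates, a factor $\sqrt{\log n}$ remains between the two bounds, and the conductance is that of the extended chain. Whether a Markov chain without tuning parameters can remove this factor is an open question.

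\end{document}
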